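# A Short Proof of Posterior Consistency for Bayesian Transfer Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Gaussian process models of transfer operators infer an output covariance together with the operator. Boshoff, Klus, and Peitz showed that, along every observable in the dictionary space, the posterior of this covariance concentrates at the normalized sum of a conditional variance and a closure error. We derive their theorem directly from the prior and the likelihood, through two comparisons of quadratic forms. Beyond elementary calculus, linear algebra, and probability, the proof uses only the ergodic theorem. It needs neither Wishart distribution theory nor Schur complements, and it shows that the invertibility assumption of the original theorem can be dropped.

## 1 Introduction

Data-driven models of nonlinear dynamical systems rarely predict the next state exactly. One part of their error stems from randomness in the dynamics, and another from the finite set of functions that represents the system. A Bayesian model reports both through a single inferred covariance. To interpret its error bars, one has to know where this covariance settles as the data accumulate.

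### 1.1 Residuals in Transfer Operator Learning

*Extended dynamic mode decomposition* [1] approximates the Koopman operator by least-squares regression on a dictionary of observables. For stochastic systems, the mean-squared residual splits into an integrated variance and an error of the operator approximation [2]. Boshoff, Klus, and Peitz [3] embed the regression in a sparse Gaussian process (GP) model with an inverse-Wishart prior on the output covariance. Their Theorem E.3 states that the posterior of this covariance recovers the sum of the two errors, even if the Gaussian likelihood is wrong.

The proof in [3] computes posterior moments. The Woodbury identity turns the posterior mean into a Schur complement, whose convergence is obtained from an invertible population Gramian. The limit is then identified with a least-squares residual. The projection property of the inverse-Wishart family [4] yields an inverse chi-squared law in each direction, and the moments of this law enter Chebyshev's inequality.

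### 1.2 Bayesian Learning and Least Squares

Posterior consistency for covariance matrices is well studied in correctly specified models, including multi-response regression [5]. A common technique represents the posterior precision as a sum of Gaussian outer products and applies random matrix bounds after whitening [6, 7]. We borrow the whitening, but follow it with a one-line bound on a ratio of integrals. This bound is the classical *Laplace argument*, as used for example in [8, 9].

Two further ideas come from least squares. The quadratic term of a GP marginal likelihood is the optimal value of a *ridge regression* [10], and this remains true for sparse GPs [11]. The identity also appears in [3, Appendix E.4]. In the discussion after their theorem, the authors of [3] use its non-sparse version to obtain an upper bound for the full model. For the sparse model, we add the matching lower bound through the *equivalence of empirical and population norms* on a finite-dimensional space, a standard device in least-squares approximation [12].

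### 1.3 Contributions of this work

We combine these known ideas into a short, self-contained proof of the consistency theorem. The proof shares the ergodic theorem and one orthogonal decomposition with [3], and it replaces the other ingredients as follows.

| Task | Proof in [3] | Present proof |
|---|---|---|
| Concentration | Inverse-Wishart projection property, inverse chi-squared moments, Chebyshev's inequality | The rescaled density is a power of one fixed function |
| Limit point | Woodbury identity, convergence of an inverse, identification of a Schur complement | Upper and lower bounds on one minimum |
| Population Gramian | Positive definite | Arbitrary |
| Kernel features | Bounded | Square integrable |

Section 2 states the model. Section 3 contains the entire proof.

## 2 Problem Formulation

We first describe how the data arise and then the model that is fitted to them. The data need not follow the model. The notation is that of [3], without the arrows that mark the direction of time.

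### 2.1 Sampling and the Dictionary

Let $(X,Y)$ be a state and its successor, with joint law $\mathbb P_{XY}$. The transitions $(x_i,y_i)_{i\ge1}$ form a stationary ergodic sequence in which each pair has this law. Independent draws are a special case. Birkhoff's ergodic theorem [13] states that, for each $f\in L^1(\mathbb P_{XY})$,
$$
\frac1N\sum_{i=1}^N f(x_i,y_i)\longrightarrow \mathbb E[f(X,Y)]\qquad\text{almost surely.}\tag{2.1}
$$

Fix a measurable kernel $\kappa$ and pseudo-inputs $z_1,\dots,z_M$, and write $\mathbf k_Z(x):=[\kappa(z_1,x),\dots,\kappa(z_M,x)]^\top$. The *dictionary space* $\mathbb H_M$ consists of the functions $\Phi_Z a:=a^\top\mathbf k_Z(\cdot)$ with $a\in\mathbb R^M$. We assume that $\mathbf k_Z(X)$ and $\mathbf k_Z(Y)$ are square integrable, which holds for every bounded kernel. The Koopman operator acts by $(\mathcal Ug)(x):=\mathbb E[g(Y)\mid X=x]$.

### 2.2 The Sparse Model

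Let $\mathcal D$ denote the first $N$ transitions, and let $\mathbf K_{ZX},\mathbf K_{ZY}\in\mathbb R^{M\times N}$ have the columns $\mathbf k_Z(x_i)$ and $\mathbf k_Z(y_i)$. For fixed $\sigma_X,\sigma_Y>0$ and $\sigma_Z\ge0$, set
$$
\widetilde{\mathbf K}_{ZZ}:=[\kappa(z_j,z_k)]_{j,k}+\sigma_Z^2\mathbf I_M,
\qquad
\widetilde{\mathbf R}_{XX}:=\mathbf K_{ZX}^\top\widetilde{\mathbf K}_{ZZ}^{-1}\mathbf K_{ZX}+\sigma_Y^2\mathbf I_N .
$$
As in [3], the model presupposes $\widetilde{\mathbf K}_{ZZ}\succ0$.

**Definition 2.1.** *Sparse Output Covariance Model* [3, Section 3.3]. The output covariance $\mathbf B$ is a positive definite $M\times M$ matrix with the inverse-Wishart prior probability density
$$
p_{\rm pr}(\mathbf B)\propto|\mathbf B|^{-(M+1)}\exp\Big(-\frac{\sigma_X^2}{2\sigma_Y^2}\operatorname{Tr}\big(\widetilde{\mathbf K}_{ZZ}\mathbf B^{-1}\big)\Big),
$$
taken with respect to Lebesgue measure on the symmetric matrices. The working likelihood is $\operatorname{vec}\mathbf K_{ZY}\mid\mathbf B\sim\mathcal N(0,\widetilde{\mathbf R}_{XX}\otimes\mathbf B)$. As a function of $\mathbf B$, it is proportional to
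$$
|\mathbf B|^{-N/2}\exp\Big(-\frac12\operatorname{Tr}\big(\mathbf K_{ZY}\widetilde{\mathbf R}_{XX}^{-1}\mathbf K_{ZY}^\top\mathbf B^{-1}\big)\Big).
$$

With $n:=N+2M+2$, the product of these two expressions gives the posterior density
$$
p_{\rm pst}(\mathbf B\mid\mathcal D)\propto|\mathbf B|^{-n/2}\exp\Big(-\frac n2\operatorname{Tr}\big(\widehat{\mathbf B}_N\mathbf B^{-1}\big)\Big),\tag{2.2}
$$
where
$$
\widehat{\mathbf B}_N:=\frac1n\Big(\mathbf K_{ZY}\widetilde{\mathbf R}_{XX}^{-1}\mathbf K_{ZY}^\top+\frac{\sigma_X^2}{\sigma_Y^2}\widetilde{\mathbf K}_{ZZ}\Big)\succ0.\tag{2.3}
$$
For $N=0$, the data term is absent and (2.2) is the prior.

## 3 Consistency of the Output Covariance

The data enter the posterior only through $\widehat{\mathbf B}_N$, which will turn out to be its mode. We compare $\mathbf B$ with this matrix and then compare the matrix with the population residual. The two propositions below hold for arbitrary data.

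### 3.1 Concentration around the Mode

Measuring $\mathbf B$ in units of $\widehat{\mathbf B}_N$ removes the data from (2.2) altogether.

**Proposition 3.1.** *For each $\varepsilon\in(0,1)$ there are constants $C,\delta>0$, depending only on $\varepsilon$ and $M$, such that*
$$
\mathbb P\big[(1-\varepsilon)\widehat{\mathbf B}_N\preceq\mathbf B\preceq(1+\varepsilon)\widehat{\mathbf B}_N\ \big|\ \mathcal D\big]\ge1-Ce^{-\delta N}.
$$

*Proof.* Let $\mathbf A:=\widehat{\mathbf B}_N^{-1/2}\,\mathbf B\,\widehat{\mathbf B}_N^{-1/2}$ have the eigenvalues $\alpha_1,\dots,\alpha_M$. The event in question says that all $\alpha_j$ lie in $[1-\varepsilon,1+\varepsilon]$. The substitution is a linear bijection of the positive definite cone, so its Jacobian is constant. By (2.2), the density of $\mathbf A$ is therefore proportional to $e^{-n\ell(\mathbf A)}$, where
$$
\ell(\mathbf A):=\tfrac12\big(\ln|\mathbf A|+\operatorname{Tr}\mathbf A^{-1}-M\big)=\sum_{j=1}^M\psi(\alpha_j),
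\qquad
\psi(\alpha):=\tfrac12\big(\ln\alpha+\alpha^{-1}-1\big).
$$
The function $\psi$ decreases strictly to $\psi(1)=0$ and then increases strictly. Outside the event, we thus have $\ell\ge2\delta:=\min\{\psi(1-\varepsilon),\psi(1+\varepsilon)\}>0$.

Let $\pi$ be the law of $\mathbf A$ at $N=0$, i.e., the rescaled prior, which depends only on $M$. For general $N$, the law of $\mathbf A$ is proportional to $e^{-N\ell}\,\mathrm d\pi$, and hence
$$
\mathbb P[\ell(\mathbf A)\ge2\delta\mid\mathcal D]
=\frac{\int_{\{\ell\ge2\delta\}}e^{-N\ell}\,\mathrm d\pi}{\int e^{-N\ell}\,\mathrm d\pi}
\le\frac{e^{-2\delta N}}{e^{-\delta N}\,\pi(\ell<\delta)} .
$$
Since $\{\ell<\delta\}$ is a neighborhood of $\mathbf I_M$ and $\pi$ has a positive density, we may take $C:=1/\pi(\ell<\delta)$. $\square$

### 3.2 The Mode as a Ridge Residual

Next we verify the ridge identity credited in Section 1.2, in the form that we need.

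**Proposition 3.2.** *For $a\in\mathbb R^M$ and $g=\Phi_Za$,*
$$
n\sigma_Y^2\,a^\top\widehat{\mathbf B}_Na
=\min_{c\in\mathbb R^M}\Big\{\sum_{i=1}^N\big(g(y_i)-c^\top\mathbf k_Z(x_i)\big)^2+\sigma_Y^2\,c^\top\widetilde{\mathbf K}_{ZZ}c\Big\}+\sigma_X^2\,a^\top\widetilde{\mathbf K}_{ZZ}a .
$$

*Proof.* Put $t:=\mathbf K_{ZY}^\top a$, $w:=\widetilde{\mathbf R}_{XX}^{-1}t$, and $c_0:=\widetilde{\mathbf K}_{ZZ}^{-1}\mathbf K_{ZX}w$. By the definition of $\widetilde{\mathbf R}_{XX}$, the residual vector at $c_0$ is $t-\mathbf K_{ZX}^\top c_0=\sigma_Y^2w$. The expression in braces is convex in $c$, and its gradient at $c_0$ is $2\sigma_Y^2(\widetilde{\mathbf K}_{ZZ}c_0-\mathbf K_{ZX}w)=0$. Its minimum is therefore
$$
\sigma_Y^4\,w^\top w+\sigma_Y^2\,w^\top\mathbf K_{ZX}^\top c_0=\sigma_Y^2\,w^\top t=\sigma_Y^2\,t^\top\widetilde{\mathbf R}_{XX}^{-1}t,
$$
and the claim follows from (2.3). $\square$

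### 3.3 The Large-sample Limit

We can now prove Theorem E.3 of [3]. That statement additionally requires a bounded kernel and a positive definite population Gramian $\Phi_Z^*\mathcal C_{XX}\Phi_Z=\mathbb E[\mathbf k_Z(X)\mathbf k_Z(X)^\top]$.

**Theorem 3.3.** *In the setting of Section 2, the following holds with probability one, simultaneously for all $a\in\mathbb R^M$. As $N\to\infty$, the posterior law of $a^\top\mathbf Ba$ tends weakly to the Dirac measure at $r(g)/\sigma_Y^2$, where $g=\Phi_Za$ and*
$$
r(g):=\mathbb E\big[\operatorname{Var}(g(Y)\mid X)\big]+\inf_{h\in\mathbb H_M}\mathbb E\big[\big((\mathcal Ug)(X)-h(X)\big)^2\big].
$$

*Proof.* The residuals $f_{g,h}(x,y):=g(y)-h(x)$ with $g,h\in\mathbb H_M$ form a vector space $\mathbb V$ of dimension at most $2M$. On this space, define the seminorms
$$
\|f\|^2:=\mathbb E[f(X,Y)^2],\qquad \|f\|_N^2:=\frac1n\sum_{i=1}^Nf(x_i,y_i)^2 .
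$$
Since $g(Y)-(\mathcal Ug)(X)$ is orthogonal to $(\mathcal Ug)(X)-h(X)$, the Pythagorean theorem gives $r(g)=\inf_{h\in\mathbb H_M}\|f_{g,h}\|^2$.

First, choose a basis of $\mathbb V$ that consists of $L^2(\mathbb P_{XY})$-orthonormal functions and of functions with $\|f\|=0$. Almost surely, the latter vanish at every transition, and the empirical Gram matrix of the former tends to the identity by (2.1) and $n/N\to1$. We work on this single event, which does not depend on $a$. On it, there is a sequence $\eta_N\to0$ with
$$
(1-\eta_N)\|f\|^2\le\|f\|_N^2\le(1+\eta_N)\|f\|^2\qquad\text{for all }f\in\mathbb V.\tag{3.1}
$$

Second, insert (3.1) into Proposition 3.2. Discarding the penalties bounds the minimum from below, and evaluating at any fixed $h=\Phi_Zc$ bounds it from above. Once $\eta_N<1$,
$$
(1-\eta_N)\,r(g)\le\sigma_Y^2\,a^\top\widehat{\mathbf B}_Na\le(1+\eta_N)\|f_{g,h}\|^2+\frac{\sigma_Y^2\,c^\top\widetilde{\mathbf K}_{ZZ}c+\sigma_X^2\,a^\top\widetilde{\mathbf K}_{ZZ}a}{n}.
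$$
Letting $N\to\infty$ and then taking the infimum over $h$ yields $a^\top\widehat{\mathbf B}_Na\to r(g)/\sigma_Y^2$.

Consequently, any neighborhood of $r(g)/\sigma_Y^2$ contains the interval with endpoints $(1\pm\varepsilon)\,a^\top\widehat{\mathbf B}_Na$ for some fixed $\varepsilon\in(0,1)$ and all large $N$. By Proposition 3.1, the posterior probability that $a^\top\mathbf Ba$ lies in this interval tends to one. $\square$

*Remark 3.4.* The population Gramian is singular whenever the law of $X$ is carried by fewer than $M$ points, for example on a periodic orbit of period less than $M$. Theorem 3.3 covers this case. Since both comparisons are multiplicative, directions with $r(g)=0$ need no separate treatment either.

*Remark 3.5.* The posterior mean used in [3] is $\mathbf B_\kappa=(n/N)\,\widehat{\mathbf B}_N$, so the proof also gives its convergence. It does not give the exact posterior variance at finite $N$. That formula serves the residual diagnostics of [3], but the theorem does not require it.

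## 4 Conclusion

The consistency of the sparse output covariance rests on two elementary facts. Relative to its mode, the posterior density is a growing power of a fixed function, so it concentrates whatever the data are. The quadratic form of the mode is a penalized least-squares residual, so it converges as soon as the empirical norm converges on the finite-dimensional space of residuals.

The sampling assumption enters only through (3.1). Any other sampling scheme that provides this norm equivalence therefore leads to the same limit. The argument does rely on a fixed finite dictionary, and it makes no claim about the non-sparse model.
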